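\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Cell by Cell: An Elementary Proof of the Limit Theorem\\ for Local Distributional Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
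We give a short proof of the main theorem of Byambadalai, Hirata, Oka and Yasui (2025) on experiments with covariate-adaptive randomization and imperfect compliance. The theorem states that a regression-adjusted estimator of the local distributional treatment effect has a Gaussian limit, uniformly in the outcome level. We write the estimation error exactly as a stratified difference in means. We then control the regression adjustment by viewing its empirical process as a conditional expectation of an ordinary empirical distribution process. The argument rests on the central limit theorem for i.i.d.\ variables and the inequalities of Doob and Jensen. It uses no entropy bound, Donsker theorem, partial-sum process or triangular array, and it covers the same designs and outcome distributions as the original. The same argument yields the accompanying semiparametric efficiency theorem under dependent assignment.
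\end{abstract}

\section{Introduction}
In many randomized experiments the investigator controls who is offered a treatment but not who takes it. The offer then serves as an instrument, and it identifies causal effects for the participants who follow it \citep{imbens1994}. The offers are often balanced within strata. This practice, covariate-adaptive randomization (CAR), makes the observations dependent, so limit theorems for i.i.d.\ samples do not apply directly.

\citet{bhoy2025}, henceforth BHOY, consider the local distributional treatment effect (LDTE) in this setting. The LDTE compares the distribution functions of the two potential outcomes among compliers. Their main result, Theorem 5.2, is a functional central limit theorem for a regression-adjusted estimator. Their Theorem 5.3 adds that the limiting variance is the efficiency bound.

Their proof of the limit theorem expands the numerator and denominator term by term, reorders the sample, and replaces random ranges of summation by deterministic ones. The replacement requires a partial-sum process indexed by both the sample fraction and the outcome level. That process is handled by an entropy assumption and four results on Donsker classes \citep[Theorems 2.5.2, 2.7.5, 2.10.6 and Corollary 2.10.13]{vw1996}. A central limit theorem for triangular arrays then identifies the limit.

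This paper proves the same theorem without that apparatus. Its contributions are as follows.
\begin{enumerate}
\item We obtain all uniformity in the outcome level from one fourth-moment inequality, proved in full from Doob's and Jensen's inequalities (Lemma \ref{lem:osc}). It takes the place of the entropy assumption and of every Donsker theorem.
\item We combine this inequality with an exact identity for the estimator (Lemma \ref{lem:identity}) and a one-line computation of a characteristic function (Lemma \ref{lem:cells}). Each stratum-by-assignment cell is normalized by its own size, so no random range of summation has to be replaced.
\item We deduce the efficiency theorem from the same lemmas, using the likelihood of the dependent sample.
\end{enumerate}

Section \ref{sec:lit} discusses earlier work and the origin of each ingredient. Sections \ref{sec:setup} and \ref{sec:est} define the problem and the estimator, Section \ref{sec:asy} states the theorems, and Section \ref{sec:conc} concludes. All proofs are in Appendix \ref{app:proofs}.

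\section{Related Literature}\label{sec:lit}

\paragraph{Distributional treatment effects}
Inference on the outcome distributions of compliers in i.i.d.\ samples is studied by \citet{abadie2002}. Under CAR with full compliance, \citet{zhang2020} and \citet{jiang2023} prove uniform limit theorems for quantile effects, and \citet{bhoy2025car} do so for distributional effects. Like BHOY, these papers build on the partial-sum construction of \citet{bugni2018}. \citet{lou2026} give pointwise limits for distribution functions adjusted by empirical likelihood.

\paragraph{Limit theory under covariate-adaptive randomization}
Conditioning on all strata and assignments is an established technique, and we borrow it. \citet{ye2022} use it for average effects, applying a conditional central limit theorem to the within-stratum term and treating the stratum counts separately; see also \citet{bannick2023}. The closest work at the level of processes is \citet[Lemma S2]{zhai2026}, on restricted mean survival times. They obtain stable convergence of the cell empirical processes, using the Donsker property of VC classes, and combine it with the multinomial limit of the stratum counts. Our Lemma \ref{lem:cells} is a statement of the same kind, and we do not claim that decomposition as new.

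Applied to the LDTE, that route would still need a Donsker theorem for the regression functions, together with stable convergence in a function space. We need neither: we condition only on the level of a scalar characteristic function and a moment bound. The moment bound joins two classical ideas. One is the martingale structure of the uniform empirical process \citep{shorack1986}. The other is that conditional expectation does not make a function class more complex, which \citet{ghosal2000} use in the form of an entropy bound.

\paragraph{Regression adjustment}
\citet{jiang2024} develop the corresponding estimator and variance formula for the local average treatment effect. Subtracting the target multiple of the denominator from the numerator is the device of \citet{anderson1949}. Outcomes transformed by subtracting a weighted sum of the two regression functions appear in \citet{tu2023}. The algebra behind Lemma \ref{lem:identity} is also used by BHOY for one of their remainder terms. We apply it to the whole estimator.

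\paragraph{Semiparametric estimation}
\citet{hahn1998} and \citet{frolich2007} compute efficiency bounds for average and local average effects from i.i.d.\ data. \citet{armstrong2022}, \citet{rafi2023} and \citet{jiang2024} treat dependent assignment through local asymptotic normality. We follow their strategy, including the observation that the assignment rule cancels from likelihood ratios.

\section{Setup and Notation}\label{sec:setup}
Unit $i$ has real potential outcomes $Y_i(0),Y_i(1)$, potential treatments $D_i(0),D_i(1)\in\{0,1\}$, covariates $X_i\in\R^{d_x}$, and a stratum $S_i$ in a finite set $\S$, with $p(s):=\P(S_i=s)>0$. Its assignment is $Z_i\in\{0,1\}$. We observe $O_i:=(Y_i,D_i,Z_i,S_i,X_i)$, where $D_i=D_i(Z_i)$ and $Y_i=Y_i(D_i)$. The target assignment fractions $\pi_z(s)\in(0,1)$ satisfy $\pi_0(s)+\pi_1(s)=1$.

A \emph{cell} is a pair $c=(z,s)$, written $zs$ in subscripts. Its members are $I_{zs}:=\{i\le n:Z_i=z,\ S_i=s\}$ and its size is $n_{zs}:=|I_{zs}|$. Put $n(s):=n_{0s}+n_{1s}$, $\widehat p(s):=n(s)/n$ and $\widehat\pi_z(s):=n_{zs}/n(s)$. The following is Assumption 3.1 of BHOY.

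\begin{assumption}[Sampling and assignment]\label{ass:design}
\leavevmode
\begin{itemize}
\item[(i)] The vectors $(Y_i(0),Y_i(1),D_i(0),D_i(1),S_i,X_i)$ are i.i.d.
\item[(ii)] Given $(S_i)_{i\le n}$, the collection of these vectors is independent of $(Z_i)_{i\le n}$.
\item[(iii)] $\widehat\pi_z(s)\to\pi_z(s)$ in probability for every cell.
\item[(iv)] $D_i(1)\ge D_i(0)$ almost surely.
\end{itemize}
\end{assumption}

Fix any set $\Y\subset\R$ of outcome levels. The LDTE at $y\in\Y$ is
\[
\beta(y):=\P\big(Y(1)\le y\mid D(1)>D(0)\big)-\P\big(Y(0)\le y\mid D(1)>D(0)\big).
\]
This definition presupposes that the share of compliers, $B:=\E[D(1)-D(0)]$, is positive, as we do throughout. Note that $|\beta(y)|\le1$.

Let $P_{zs}$ be the law of $(Y(D(z)),D(z),z,s,X)$ given $S=s$, and write $P_cf:=\int f\,dP_c$. Call $L_n:=(Z_i,S_i)_{i\le n}$ the \emph{labels}. By (i), the units are independent given their strata, each with the law of its own stratum. By (ii), conditioning further on the assignments changes nothing. Therefore
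\begin{equation}\label{eq:ci}
\text{given $L_n$, the $O_i$ are independent, and $O_i\sim P_c$ for $i\in I_c$.}
\end{equation}
The laws $P_{0s}$ and $P_{1s}$ have the same marginal for $(S,X)$. Also $n_{zs}/n\to p(s)\pi_z(s)>0$ in probability. In particular, the event that some cell is empty can be ignored in limit statements.

Identification is conveniently expressed through
\[
R_y:=\ind\{Y\le y\}-\beta(y)D,\qquad \xi(y,s):=(P_{1s}-P_{0s})R_y .
\]

\begin{lemma}[Identification]\label{lem:id}
Under Assumption \ref{ass:design},
\[
\sum_s p(s)(P_{1s}-P_{0s})D=B\qquad\text{and}\qquad\sum_s p(s)\,\xi(y,s)=0\quad\text{for all }y\in\Y.
\]
\end{lemma}

\section{Estimation}\label{sec:est}
Let $\eta_z(s,x):=P_{zs}(D=1\mid X=x)$, and let $\mu_z(\cdot,s,x)$ be the conditional distribution function of $Y$ given $X=x$ under $P_{zs}$. Write $\widehat\eta_{z,i}$ and $\widehat\mu_{z,i}(y)$ for the fitted values at unit $i$. They may depend on the data and on $i$ in any way, which includes the cross-fitting in Algorithm 1 of BHOY. The estimator is $\widehat\beta(y):=\widehat T(y)/\widehat B$, where
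\begin{align*}
\widehat T(y)&:=\frac1n\sum_{i=1}^n\sum_{z=0}^1(2z-1)\left[\frac{\ind\{Z_i=z\}\big(\ind\{Y_i\le y\}-\widehat\mu_{z,i}(y)\big)}{\widehat\pi_z(S_i)}+\widehat\mu_{z,i}(y)\right],\\
\widehat B&:=\frac1n\sum_{i=1}^n\sum_{z=0}^1(2z-1)\left[\frac{\ind\{Z_i=z\}\big(D_i-\widehat\eta_{z,i}\big)}{\widehat\pi_z(S_i)}+\widehat\eta_{z,i}\right].
\end{align*}
For numbers $v=(v_i)_{i\le n}$, define the difference in means
\[
\Delta_s v:=\frac1{n_{1s}}\sum_{i\in I_{1s}}v_i-\frac1{n_{0s}}\sum_{i\in I_{0s}}v_i .
\]
For a function $f$ of one observation, $\Delta_sf$ refers to $v_i=f(O_i)$. We abbreviate $\mu_z(y,S,X)$ to $\mu_z(y)$ and $\eta_z(S,X)$ to $\eta_z$. The regression of $R_y$ on $(S,X)$ in arm $z$, and its fitted version, are
\[
m_{z,y}:=\mu_z(y)-\beta(y)\eta_z,\qquad \widehat m_{z,y}:=\widehat\mu_z(y)-\beta(y)\widehat\eta_z .
\]

\begin{lemma}[Difference-in-means form]\label{lem:identity}
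If no cell is empty, then
\begin{align}
\widehat B&=\sum_s\widehat p(s)\big\{\Delta_sD-\widehat\pi_0(s)\Delta_s\widehat\eta_1-\widehat\pi_1(s)\Delta_s\widehat\eta_0\big\},\label{eq:B}\\
\widehat T(y)-\beta(y)\widehat B&=\sum_s\widehat p(s)\big\{\Delta_sR_y-\widehat\pi_0(s)\Delta_s\widehat m_{1,y}-\widehat\pi_1(s)\Delta_s\widehat m_{0,y}\big\}.\label{eq:T}
\end{align}
\end{lemma}

Identity \eqref{eq:T} points to the variable that governs the limit, the adjusted outcome
\begin{equation}\label{eq:W}
W_y:=R_y-\pi_0(S)\,m_{1,y}-\pi_1(S)\,m_{0,y}.
\end{equation}

\section{Asymptotic Properties}\label{sec:asy}
Let $\ell^\infty(\Y)$ denote the bounded functions on $\Y$ with the supremum norm. Our only condition on the fitted values is Assumption 5.1(i) of BHOY.

\begin{assumption}\label{ass:fit}
For each $z\in\{0,1\}$ and $s\in\S$,
\[
\sup_{y\in\Y}\big|\Delta_s\big(\widehat\mu_z(y)-\mu_z(y)\big)\big|=o_p(n^{-1/2}),\qquad \Delta_s(\widehat\eta_z-\eta_z)=o_p(n^{-1/2}).
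\]
\end{assumption}

BHOY also impose a covering-number condition on $\{\mu_z(y):y\in\Y\}$, their Assumption 5.1(ii). We do not use it.

To state the covariance in their form, let $R_i^z(y):=\ind\{Y_i(D_i(z))\le y\}-\beta(y)D_i(z)$, and let a tilde indicate that the conditional mean given $S_i$ has been subtracted. After the terms in $\beta(y)$ are collected, their definitions read
\begin{align*}
\phi_i(y,z)&:=\Big(1-\frac1{\pi_z(S_i)}\Big)\widetilde m_{z,y}(S_i,X_i)-\widetilde m_{1-z,y}(S_i,X_i)+\frac{\widetilde R_i^z(y)}{\pi_z(S_i)},\\
\xi_i(y)&:=\E[R_i^1(y)-R_i^0(y)\mid S_i]-\E[R_i^1(y)-R_i^0(y)].
\end{align*}

\begin{theorem}[Asymptotic distribution; BHOY, Theorem 5.2]\label{thm:main}
Under Assumptions \ref{ass:design} and \ref{ass:fit}, $\sqrt n(\widehat\beta-\beta)\rightsquigarrow\mathcal G$ in $\ell^\infty(\Y)$. The limit is a tight centered Gaussian process with covariance
\[
\Omega(y,y'):=\frac{\Omega_0(y,y')+\Omega_1(y,y')+\Omega_2(y,y')}{B^2},
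\]
where $\Omega_z(y,y'):=\E[\pi_z(S_i)\phi_i(y,z)\phi_i(y',z)]$ for $z=0,1$, and $\Omega_2(y,y'):=\E[\xi_i(y)\xi_i(y')]$.
\end{theorem}

By Lemma \ref{lem:identity}, the theorem concerns finitely many cell means, and by \eqref{eq:ci} each is a mean of conditionally i.i.d.\ terms. The remaining difficulty is uniformity in $y$ for the cell means of $\mu_z(y)$. To resolve it, draw for each unit an artificial outcome from $\mu_z(\cdot,S_i,X_i)$. The cell mean of $\mu_z(y)$ is the conditional expectation, given the data, of the empirical distribution function of these outcomes. By Jensen's inequality its fluctuations are no larger, in fourth moment, than those of an empirical distribution function.

For efficiency we work, as BHOY do, in the nonparametric model for the observed data. The law of $(S,X)$ and the conditional law of $(Y,D)$ given $(Z,S,X)$ are unrestricted. The assignment rule, that is, the law of $(Z_i)_{i\le n}$ given $(S_i)_{i\le n}$, is held fixed. Put
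\[
P:=\sum_{z,s}p(s)\pi_z(s)P_{zs},\qquad w:=\frac{2Z-1}{\pi_Z(S)} .
\]
Since $P[wf]=\sum_sp(s)(P_{1s}-P_{0s})f$, Lemma \ref{lem:id} gives
\begin{equation}\label{eq:wald}
\beta(y)=P[w\ind\{Y\le y\}]\big/P[wD],
\end{equation}
and this ratio defines the parameter throughout the model. The efficiency bound and regularity have their usual meanings, recalled in Definition \ref{def:eff}.

\begin{theorem}[Semiparametric efficiency; BHOY, Theorem 5.3]\label{thm:eff}
Let Assumption \ref{ass:design} hold and fix $y\in\Y$.
\begin{itemize}
\item[(a)] The efficiency bound for $\beta(y)$ is $\Omega(y,y)$. The limit law of every regular estimator is the convolution of $N(0,\Omega(y,y))$ with a probability law.
\item[(b)] If Assumption \ref{ass:fit} holds as well, then $\widehat\beta(y)$ is regular and its limit law is $N(0,\Omega(y,y))$.
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sec:conc}
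The limit theory of the regression-adjusted LDTE estimator follows from three facts. The estimation error is a stratified difference in means. The cells are independent i.i.d.\ samples given the labels. The regression functions are distribution functions, and so are averages of indicators. The third fact is what makes general empirical process theory unnecessary.

The proof shares the limitations of the original theorem: the number of strata is fixed, the share of compliers does not shrink with $n$, and Assumption \ref{ass:fit} must be checked for the learner in use. Lemma \ref{lem:osc} holds at every sample size with a universal constant, so it may also be useful when the number of strata grows.

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}
Appendix \ref{app:notation} collects the notation. Appendix \ref{app:defs} gives two definitions and states the textbook results that we quote. Appendix \ref{app:proofs} contains the proofs.

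\section{Summary of Notation}\label{app:notation}
\begin{center}
\begin{tabular}{ll}
\toprule
$c=(z,s)$, $I_c$, $n_c$ & a cell, its members and its size\\
$L_n$ & the labels $(Z_i,S_i)_{i\le n}$\\
$P_c$, $\Var_c$, $\Cov_c$ & law of an observation in cell $c$; variance and covariance under it\\
$\Delta_s$ & mean over $I_{1s}$ minus mean over $I_{0s}$\\
$R_y$, $m_{z,y}$ & $\ind\{Y\le y\}-\beta(y)D$, and its regression on $(S,X)$ in arm $z$\\
$W_y$ & $R_y-\pi_0(S)m_{1,y}-\pi_1(S)m_{0,y}$\\
$\xi(y,s)$ & $(P_{1s}-P_{0s})R_y$\\
$\G_{n,c}f$ & $n_c^{-1/2}\sum_{i\in I_c}(f(O_i)-P_cf)$, taken to be $0$ if $n_c=0$\\
$M_n(s)$ & $\sqrt n\,(\widehat p(s)-p(s))$\\
$\rightsquigarrow$ & weak convergence, as in \citet[Chapter 18]{vdv1998}\\
\bottomrule
\end{tabular}
\end{center}

\section{Definitions}\label{app:defs}

\begin{definition}[Distribution family]
Measurable functions $(f_y)_{y\in\R}$ form a \emph{distribution family} if $y\mapsto f_y(o)$ is a distribution function for every $o$. Our three examples are $\ind\{Y\le y\}$, $\mu_0(y)$ and $\mu_1(y)$.
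\end{definition}

\begin{definition}[Scores, efficiency bound and regularity]\label{def:eff}
A \emph{score} is a function $g=a+b$, where $a=a(S,X)$ and $b=b(O)$ are bounded, $Pa=0$ and $P(b\mid Z,S,X)=0$. Its \emph{path} multiplies the law of $(S,X)$ by $1+ta$, and the conditional law of $(Y,D)$ given $(Z,S,X)$ by $1+tb$, for $t$ near $0$. Let $\beta_t$ be the ratio \eqref{eq:wald} along the path, and let $\dot\beta_g$ be its derivative at $0$. The \emph{efficiency bound} is the supremum over scores of the Cram\'er--Rao bounds $\dot\beta_g^2/Pg^2$, with $0/0:=0$. An estimator $\beta_n^*$ is \emph{regular} if, under $t=h/\sqrt n$, the sequence $\sqrt n(\beta_n^*-\beta_t)$ has a limit law that depends neither on $h\in\R$ nor on $g$.
\end{definition}

Besides the i.i.d.\ central limit theorem, Jensen's inequality and the basic rules of weak convergence, the proof of Theorem \ref{thm:main} quotes two results.
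\begin{itemize}
\item[(R1)] \emph{Doob's inequality.} A right-continuous martingale $N$ on $[0,\delta]$ satisfies $\E\sup_{u\le\delta}N(u)^4\le(4/3)^4\,\E N(\delta)^4$.
\item[(R2)] \emph{Criterion for weak convergence} \citep[Theorem 18.14]{vdv1998}. Processes $H_n$ with bounded paths converge weakly in $\ell^\infty(T)$ to a tight limit if two conditions hold. First, their finite-dimensional laws converge. Second, for all $\varepsilon,\gamma>0$ there is a finite partition $(T_j)$ of $T$ with $\limsup_n\P^*(\max_j\sup_{t,t'\in T_j}|H_n(t)-H_n(t')|\ge\varepsilon)\le\gamma$.
\end{itemize}
The proof of Theorem \ref{thm:eff} quotes two more. Suppose that, for every $h$, the log-likelihood ratio of $t=h/\sqrt n$ to $t=0$ equals $hA_n-h^2I/2+o_p(1)$ under $t=0$, where $A_n\rightsquigarrow N(0,I)$. Neither result requires independent observations.
\begin{itemize}
\item[(R3)] \emph{Convolution theorem} \citep[Theorem 3.11.2]{vw1996}. If $I>0$ and a real parameter has derivative $d$ at $t=0$, then the limit law of any regular estimator of it is $N(0,d^2/I)$ convolved with a probability law.
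\item[(R4)] \emph{Le Cam's third lemma} \citep[Example 6.7]{vdv1998}. Suppose that under $t=0$ the pair $(K_n,A_n)$ has a centered normal limit, with variance $\sigma^2$ in the first coordinate and covariance $\tau$. Then $K_n\rightsquigarrow N(h\tau,\sigma^2)$ under $t=h/\sqrt n$.
\end{itemize}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Lemmas \ref{lem:id} and \ref{lem:identity}}
\begin{proof}[Proof of Lemma \ref{lem:id}]
The first claim is the law of total expectation. For the second, note that
\[
\ind\{Y(D(1))\le y\}-\ind\{Y(D(0))\le y\}=\big(D(1)-D(0)\big)\big(\ind\{Y(1)\le y\}-\ind\{Y(0)\le y\}\big).
\]
By Assumption \ref{ass:design}(iv), $D(1)-D(0)$ is the indicator of being a complier, so the right side has mean $B\beta(y)$. Hence $\sum_sp(s)\xi(y,s)=B\beta(y)-\beta(y)B=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
For any numbers $v_i$ and $r_{z,i}$, the mean over stratum $s$ of $\ind\{Z_i=z\}(v_i-r_{z,i})/\widehat\pi_z(s)+r_{z,i}$ is
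\[
(\text{mean of $v$ over }I_{zs})+\big[(\text{mean of $r_z$ over the stratum})-(\text{mean of $r_z$ over }I_{zs})\big].
\]
A stratum mean is the average of its two cell means with weights $\widehat\pi_0(s)$ and $\widehat\pi_1(s)$. So the bracket equals $-\widehat\pi_0(s)\Delta_sr_1$ for $z=1$, and $\widehat\pi_1(s)\Delta_sr_0$ for $z=0$. Subtract the case $z=0$ from the case $z=1$, and sum over $s$ with weights $\widehat p(s)$. The choices $(v,r_z)=(D,\widehat\eta_z)$ and $(v,r_z)=(R_y,\widehat m_{z,y})$ give \eqref{eq:B} and \eqref{eq:T}.
\end{proof}

\subsection{Two lemmas on cell means}

\begin{lemma}[Oscillation bound]\label{lem:osc}
Let $(f_y)$ be a distribution family, let $O_1,O_2,\dots$ be i.i.d.\ with law $Q$, and put $\G_kf:=k^{-1/2}\sum_{i\le k}(f(O_i)-Qf)$. For each integer $J\ge2$ there is a partition $T_1,\dots,T_J$ of $\R$, with empty parts allowed, such that for all $k\ge1$
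\[
\E\max_j\sup_{y,y'\in T_j}|\G_kf_y-\G_kf_{y'}|^4\le C\Big(\frac1J+\frac1k\Big).
\]
The constant $C$ is universal.
\end{lemma}

\begin{proof}
\emph{Uniform variables.} Let $U_1,\dots,U_k$ be i.i.d.\ uniform on $[0,1]$, and put $\alpha(u):=k^{-1/2}\sum_i(\ind\{U_i\le u\}-u)$ and $\delta:=1/J\le1/2$. Since $\P(U_i>v\mid U_i>u)=(1-v)/(1-u)$ for $u\le v<1$, the process
\[
\frac{\alpha(u)}{1-u}=\frac1{\sqrt k}\sum_{i=1}^k\Big(1-\frac{\ind\{U_i>u\}}{1-u}\Big)
\]
is a right-continuous martingale on $[0,\delta]$. A centered Bernoulli$(\delta)$ variable has second and fourth moments at most $\delta$, so $\E\alpha(\delta)^4\le3\delta^2+\delta/k$. By (R1),
\[
\E\sup_{u\le\delta}\alpha(u)^4\le(8/3)^4(3\delta^2+\delta/k).
\]
Let $\omega_j$ be the supremum of $|\alpha(u)-\alpha(v)|$ over $u,v\in[(j-1)\delta,j\delta]$. Shifting the $U_i$ modulo $1$ shows that all $\omega_j$ have the same law, and $\omega_1\le2\sup_{u\le\delta}|\alpha(u)|$. Hence
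\begin{equation}\label{eq:unif}
\E\max_j\omega_j^4\le J\,\E\omega_1^4\le(16/3)^4\Big(\frac3J+\frac1k\Big).
\end{equation}

\emph{The general case.} Let $F(y):=Qf_y$. Let $T_j$ be the set of $y$ with $F(y)\in[(j-1)\delta,j\delta)$, the last of these intervals being closed at $1$. Given $O_1,\dots,O_k$, draw independent real variables $V_i$ with distribution functions $y\mapsto f_y(O_i)$. Unconditionally, the $V_i$ are i.i.d.\ with distribution function $F$. By the quantile transformation, the process $H(y):=k^{-1/2}\sum_i(\ind\{V_i\le y\}-F(y))$ therefore has the law of $\alpha(F(y))$, whether or not $F$ is continuous. By construction,
\[
\G_kf_y=\E[H(y)\mid O_1,\dots,O_k].
\]
Jensen's inequality now gives
\[
\E\max_j\sup_{y,y'\in T_j}|\G_kf_y-\G_kf_{y'}|^4\le\E\max_j\sup_{y,y'\in T_j}|H(y)-H(y')|^4\le\E\max_j\omega_j^4,
\]
and \eqref{eq:unif} finishes the proof. All paths are right-continuous, and $T_j$ contains a right neighborhood of each of its points. The suprema can thus be taken over rationals and are measurable.
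\end{proof}

Let $\F$ consist of the three distribution families $\ind\{Y\le y\}$, $\mu_0(y)$, $\mu_1(y)$, together with any finite set of bounded measurable functions that includes $D$, $\eta_0$ and $\eta_1$. Recall $\G_{n,c}$ and $M_n$ from Appendix \ref{app:notation}.

\begin{lemma}[Joint limit of the cells]\label{lem:cells}
Under Assumption \ref{ass:design}, the processes $\G_{n,c}\in\ell^\infty(\F)$ and the vector $M_n$ converge weakly and jointly to mutually independent, tight, centered Gaussian limits $\G_c$ and $M$. Their covariances are $\Cov_c(f,f')$ and $\operatorname{diag}(p)-pp^\top$. In particular, $\sup_{f\in\F}|\G_{n,c}f|=O_p(1)$.
\end{lemma}

\begin{proof}
View the collection as a single process on the disjoint union of the index sets. We check the two conditions of (R2).

A linear combination of finitely many coordinates has the form $u^\top M_n+\sum_c\G_{n,c}f_c$, with each $f_c$ bounded. Let $\chi_c(k):=\E\exp(\mathrm i\,\G_kf_c)$ for an i.i.d.\ sample of size $k$ from $P_c$, and let $\chi_c(0):=1$. Since $M_n$ and the $n_c$ are functions of $L_n$, \eqref{eq:ci} gives
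\[
\E\exp\Big(\mathrm iu^\top M_n+\mathrm i\sum_c\G_{n,c}f_c\Big)=\E\Big[\exp(\mathrm iu^\top M_n)\prod_c\chi_c(n_c)\Big].
\]
The i.i.d.\ central limit theorem gives $M_n\rightsquigarrow M$, and also $\chi_c(k)\to\exp(-\frac12\Var_cf_c)$ as $k\to\infty$. Because $n_c\to\infty$ in probability, the product converges in probability to a constant. Its modulus is at most $1$, so the right side tends to $\E\exp(\mathrm iu^\top M)\prod_c\exp(-\frac12\Var_cf_c)$. This proves finite-dimensional convergence, including the independence.

Next fix a cell $c$ and one of the three families, and take the partition of Lemma \ref{lem:osc} for $Q=P_c$. Apply that lemma and Markov's inequality conditionally on $L_n$, with $k=n_c$. This gives
\[
\P\Big(\max_j\sup_{y,y'\in T_j}|\G_{n,c}f_y-\G_{n,c}f_{y'}|\ge\varepsilon\Big)\le\P(n_c<J)+\frac{2C}{J\varepsilon^4}.
\]
The first term tends to $0$ as $n\to\infty$, and the second is small for large $J$. There are finitely many cells and families, and each of the finitely many remaining indices can form a part by itself. A union bound gives the second condition of (R2).
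\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
All $o_p$ and $O_p$ terms below are uniform in $y\in\Y$. By the definition of $\G_{n,c}$,
\begin{equation}\label{eq:delta}
\Delta_sf=(P_{1s}-P_{0s})f+\frac{\G_{n,1s}f}{\sqrt{n_{1s}}}-\frac{\G_{n,0s}f}{\sqrt{n_{0s}}},
\end{equation}
and the first term vanishes when $f$ depends only on $(S,X)$.

\medskip\noindent\textbf{Step 1: Removing the fitted values.}
By \eqref{eq:delta} and Lemma \ref{lem:cells}, $\Delta_s\eta_z$ and $\Delta_sm_{z,y}$ are $O_p(n^{-1/2})$. By Assumption \ref{ass:fit}, $\Delta_s\widehat\eta_z$ and $\Delta_s\widehat m_{z,y}$ differ from them by $o_p(n^{-1/2})$. Since $\widehat\pi_z(s)-\pi_z(s)=o_p(1)$, Lemma \ref{lem:identity} yields
\begin{equation}\label{eq:oracle}
\widehat T(y)-\beta(y)\widehat B=\sum_s\widehat p(s)\,\Delta_sW_y+o_p(n^{-1/2}).
\end{equation}
It also yields $\widehat B=\sum_s\widehat p(s)\Delta_sD+o_p(1)$, which tends to $B$ in probability by \eqref{eq:delta} and Lemma \ref{lem:id}.

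\medskip\noindent\textbf{Step 2: The limit.}
Apply \eqref{eq:delta} to $W_y$, for which the first term is $\xi(y,s)$. By Lemma \ref{lem:id}, $\sqrt n\sum_s\widehat p(s)\xi(y,s)=\sum_sM_n(s)\xi(y,s)$. Moreover $\widehat p(s)\sqrt{n/n_{zs}}=\sqrt{\widehat p(s)/\widehat\pi_z(s)}$. So \eqref{eq:oracle} becomes
\begin{equation}\label{eq:lin}
\sqrt n\big(\widehat T(y)-\beta(y)\widehat B\big)=\sum_{z,s}(2z-1)\sqrt{\frac{p(s)}{\pi_z(s)}}\;\G_{n,zs}W_y+\sum_sM_n(s)\,\xi(y,s)+o_p(1).
\end{equation}
Within a cell, $W_y$ is a linear combination of six members of $\F$ with nonrandom coefficients in $[-1,1]$. Also $|\xi(y,s)|\le2$. The two sums therefore define a bounded linear map of $((\G_{n,c})_c,M_n)$ into $\ell^\infty(\Y)$. By Lemma \ref{lem:cells} and the continuous mapping theorem, \eqref{eq:lin} converges weakly to a tight centered Gaussian process. By independence and $\sum_sp(s)\xi(y,s)=0$, its covariance is
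\begin{equation}\label{eq:cov}
\sum_{z,s}\frac{p(s)}{\pi_z(s)}\Cov_{zs}(W_y,W_{y'})+\sum_sp(s)\,\xi(y,s)\,\xi(y',s).
\end{equation}

\medskip\noindent\textbf{Step 3: The covariance.}
For either value of $z$, the definition of $\phi_i$ gives
\[
\pi_z(S_i)\phi_i(y,z)=\widetilde R_i^z(y)-\pi_0(S_i)\,\widetilde m_{1,y}(S_i,X_i)-\pi_1(S_i)\,\widetilde m_{0,y}(S_i,X_i).
\]
Given $S_i=s$, this process in $y$ has the law of $W_y-P_{zs}W_y$ under $P_{zs}$. The first sum in \eqref{eq:cov} is therefore $\Omega_0(y,y')+\Omega_1(y,y')$. By Lemma \ref{lem:id}, $\xi_i(y)=\xi(y,S_i)$, so the second sum is $\Omega_2(y,y')$. Thus \eqref{eq:cov} equals $B^2\Omega(y,y')$. Dividing \eqref{eq:lin} by $\widehat B$ and applying Slutsky's lemma proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eff}}
\begin{proof}
We drop $y$ from the notation and write $\Omega$ for $\Omega(y,y)$.

\medskip\noindent\textbf{Step 1: The influence function.}
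Define $\psi:=wW/B$. Checking the cases $Z=1$ and $Z=0$ in \eqref{eq:W} shows that
\[
B\psi=(m_1-m_0)+w\,(R-m_Z).
\]
The last term has mean zero given $(Z,S,X)$. The term $m_1-m_0$ depends only on $(S,X)$ and has mean $\xi(s)$ in both cells of stratum $s$, so its $P$-mean is zero by Lemma \ref{lem:id}. Hence $\psi$ is a score, and $P_{zs}\psi=\xi(s)/B$. Splitting the variance of $B\psi=wW$ into its parts within and between cells gives \eqref{eq:cov} with $y'=y$. Therefore $P\psi^2=\Omega$.

\medskip\noindent\textbf{Step 2: Sums of scores.}
Every score $g$ satisfies $P_{0s}g=P_{1s}g=:\bar g(s)$ and $\sum_sp(s)\bar g(s)=0$. Include $g$ in $\F$. By Lemma \ref{lem:cells} and the same splitting of the variance,
\begin{equation}\label{eq:score}
A_n(g):=\frac1{\sqrt n}\sum_{i=1}^ng(O_i)=\sum_c\sqrt{\frac{n_c}n}\,\G_{n,c}g+\sum_sM_n(s)\,\bar g(s)\rightsquigarrow N(0,Pg^2).
\end{equation}
The scores form a vector space. By the Cram\'er--Wold device, $(A_n(\psi),A_n(g))$ therefore has a centered normal limit with covariance $P[\psi g]$.

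\medskip\noindent\textbf{Step 3: The likelihood ratio.}
The data are generated by drawing i.i.d.\ pairs $(S_i,X_i)$, applying the assignment rule, and then drawing the $(Y_i,D_i)$ independently from their conditional laws. Along the path of $g=a+b$ the rule is unchanged, so the likelihood ratio is $\prod_i(1+ta(S_i,X_i))(1+tb(O_i))$. Since $a$ and $b$ are bounded, its logarithm at $t=h/\sqrt n$ is
\[
hA_n(g)-\frac{h^2}{2n}\sum_{i=1}^n(a^2+b^2)(O_i)+O(n^{-1/2})=hA_n(g)-\frac{h^2}2Pg^2+o_p(1).
\]
The equality uses Lemma \ref{lem:cells} with $a^2+b^2$ included in $\F$, and $P[ab]=0$. So (R3) and (R4) apply with information $I=Pg^2$.

\medskip\noindent\textbf{Step 4: The bound.}
Along the path, $P$ is replaced by the law $P_t$ with density $(1+ta)(1+tb)$ relative to $P$. Since $P[wR]=0$ and $P[wD]=B$, equation \eqref{eq:wald} gives
\[
\beta_t-\beta=\frac{P_t[wR]}{P_t[wD]}=\frac{t\,P[wRg]}B+O(t^2).
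\]
The difference $wR-B\psi=w(\pi_0m_1+\pi_1m_0)$ is a function of $(Z,S,X)$, so it is orthogonal to $b$. It is also orthogonal to $a$, because $P(w\mid S,X)=0$. Thus $\dot\beta_g=P[\psi g]$. By the Cauchy--Schwarz inequality, $\dot\beta_g^2/Pg^2\le P\psi^2=\Omega$, with equality at $g=\psi$. If $\Omega>0$, then (R3) along the path of $\psi$ gives the convolution statement. If $\Omega=0$, that statement is trivial. This proves (a).

\medskip\noindent\textbf{Step 5: Attainment.}
Let Assumption \ref{ass:fit} hold. Compare \eqref{eq:lin} with \eqref{eq:score} for $g=\psi$, using $n_{zs}/n\to p(s)\pi_z(s)$ and $\widehat B\to B$ in probability. The result is
\[
\sqrt n(\widehat\beta-\beta)=A_n(\psi)+o_p(1).
\]
By Step 2 and (R4), under $t=h/\sqrt n$ this sequence converges to $N(hP[\psi g],\Omega)$. By Step 4, $\sqrt n(\beta_t-\beta)\to hP[\psi g]$. Hence $\sqrt n(\widehat\beta-\beta_t)\rightsquigarrow N(0,\Omega)$ for every $g$ and $h$, which proves (b).
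\end{proof}

The tangent space of BHOY also contains the $L^2(P)$-limits of our scores and the directions $(Z-\pi_1(S))q(S)$, which perturb the assignment probabilities. Neither enlargement changes the bound. The map $g\mapsto P[\psi g]$ is continuous in $L^2(P)$. The added directions leave $\beta(y)$ unchanged, and they are orthogonal to $\psi$ because $P_{0s}\psi=P_{1s}\psi$.

\end{document}
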